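# Capturing Initial Algebras and Final Coalgebras in Matching Logic beyond Polynomial Functors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucanu showed that matching logic captures the initial algebras and final coalgebras of unary container functors. We extend this result to all accessible, injection-preserving endofunctors of categories of indexed sets, a class that includes indexed containers and bounded natural functors. Every model of our finite theory determines such a functor together with its initial algebra and final coalgebra, and every such functor arises from a model. Any non-empty initial algebra or final coalgebra of an arbitrary endofunctor of indexed sets is also one for a functor in this class. In the matching logic proof system we derive existence and uniqueness for iteration and primitive recursion, and for coiteration and primitive corecursion with steps given by representatives. Finally, we prove that the isomorphism-closed classes of parameters specified by finite extensions of the theory are exactly those with a parameter-free $\Sigma_2$ definition in set theory.

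## 1 Introduction

An inductive data type is the initial algebra $\mu F$ of a functor $F$, and a coinductive one is a final coalgebra $\nu F$. For lists, streams and Moore machines, $F$ is a unary container functor $X\mapsto\sum_{a\in A}X^{B[a]}$. Many data types need more. Mutually recursive and dependent types need functors on indexed sets. Finite sets, multisets and probability distributions need quotients, in which different constructor applications may yield the same element.

Matching logic (ML) is the logic underlying the K framework. Following Lucanu [13], we say that an ML theory *captures* a data type if two conditions hold. The structure extracted from any model is the data type over the parameters of that model, and the proof principles of the data type are derivable. The capture is *absolute* if the theory also fixes the functor up to isomorphism.

Two earlier results are closest to ours. Chen, Lucanu and Roşu [9] capture the initial algebras of finitary many-sorted equational specifications and derive induction and recursion principles for them. Lucanu [13] captures $\mu F$ and $\nu F$ for unary containers of arbitrary arity, with induction, coinduction and bisimulation. He obtains absolute capture for an inductively generated class of parameters. He leaves open the extension to indexed containers and quotients, the derivation of (co)iteration and primitive (co)recursion, and the capture of more general families of positions.

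We address all three questions with one finite theory $\Gamma$. Call a functor *presented* if it is an accessible, injection-preserving endofunctor of $\mathbf{Set}^I$ for some non-empty set $I$. Working in ZFC, we show that:

- every model $M$ of $\Gamma$ determines a presented functor $F_M$, and two fixed patterns denote its initial algebra and its final coalgebra (Theorems 4.4 and 4.10);
- every presented functor is $F_M$ for some model $M$, up to isomorphism (Theorem 4.11);
- every non-empty initial algebra or final coalgebra of *any* endofunctor of $\mathbf{Set}^I$ is also one for a presented functor, over the indices that occur in it (Proposition 2.5);
- iteration, primitive recursion, coiteration and primitive corecursion are derivable, with uniqueness; in the last two, each step is given by a representative of its class in the quotient (Theorems 4.5 and 4.8 and their corollaries);
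- a finite extension of $\Gamma$ captures $F$ absolutely if and only if some non-empty class of presentations of $F$ is $\Sigma_2$-definable without parameters (Corollary 4.13).

For one index and the trivial quotient, the first two items give the adequacy and satisfiability conclusions of [13].

Our axioms adapt those of [13], and we keep their names. In particular, the use of free set variables in (Tab) and (Realisation) comes from that paper. Its proofs use the unique decomposition of an element into a shape and children, which fails for quotients. We assume neither unique decomposition nor preservation of weak pullbacks. Presentations of functors by flat equations are classical [2]. So is the route to finality through solvability of equations and equality of bisimilar elements [4, 14]. The $\Sigma_2$ characterisation uses a technique from second-order logic [17].

Section 2 describes the functors, and Section 3 the reasoning we need in ML. Section 4 gives the theory and the main results, and Section 5 applies them. The standard model is built in Appendix A.

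## 2 Indexed Containers and their Quotients

Fix a non-empty set $I$. An *$I$-set* is a set whose elements each carry an index from $I$. Maps of $I$-sets preserve indices, and the resulting category is $\mathbf{Set}^I$. Algebras, coalgebras and their morphisms have their usual meaning. A functor is *accessible* if it preserves $\lambda$-filtered colimits for some regular cardinal $\lambda$.

**Definition 2.1** ([5]). An *indexed container* consists of an $I$-set $A$ of *shapes* and, for each $a\in A$, an $I$-set $B[a]$ of *positions*. A *layer* over $X$ is a pair $p=(a,f)$ with $f:B[a]\to X$, and it has the index of $a$. We write $\mathrm{sh}\,p=a$ and $p(b)=f(b)$, and call the elements $p(b)$ the *children* of $p$. The layers over $X$ form an $I$-set $PX$. A map $h:X\to Y$ acts on layers by $h_*(a,f)=(a,h\circ f)$.

**Definition 2.2.** A *presentation* is an indexed container with an equivalence relation $\approx_X$ on every $PX$, relating only layers of the same index, such that:

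1. $p\approx_Xq$ implies $h_*p\approx_Yh_*q$ for every $h:X\to Y$;
2. the converse holds when $h$ is injective.

It *presents* the functor $FX=PX/{\approx_X}$, with $Fh[p]=[h_*p]$, and every isomorphic functor.

By condition 2, $F$ preserves injections. For $X\subseteq Y$ we therefore regard $FX$ as a subset of $FY$.

A presentation can be coded as a set. The *coincidence relation* of two layers $(a,f)$ and $(a',f')$ is the kernel $k$ of $[f,f']:B[a]+B[a']\to X$. Two pairs of layers with the same triple $(a,a',k)$ are injective images of one pair over $(B[a]+B[a'])/k$. So $\approx$ is determined by the set $E$ of triples of related pairs, and we identify the presentation with $(I,A,B,E)$. An *isomorphism* of presentations consists of bijections of indices, shapes and positions that preserve this structure.

**Example 2.3.** Taking equality for $\approx$ gives the indexed container functors. With one index, $A=\mathbb N$ and $B[n]=\{0,\dots,n-1\}$, relating the layers that have the same set of children gives the finite powerset functor.

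The next lemma collects known facts [1, 2, 3] and justifies the term "presented".

**Lemma 2.4.** *Let $F:\mathbf{Set}^I\to\mathbf{Set}^I$ preserve injections.*

1. *The following are equivalent: (a) $F$ has a presentation; (b) $F$ is accessible; (c) for some cardinal $\lambda$, every element of every $FX$ lies in $FY$ for some $Y\subseteq X$ with $|Y|<\lambda$. Under these conditions $F$ has a final coalgebra.*
2. *If $d:FD\to D$ is bijective and has no proper subalgebra, then $(D,d)$ is an initial algebra.*

*Proof.* (1) Under (a), $F$ is the coequaliser of two natural transformations into $P$ from the container functor with shapes $E$ and positions $(B[a]+B[a'])/k$. Container functors are accessible, so (b) follows. Every $X$ is the $\lambda$-filtered union of its subsets of size less than $\lambda$, so (b) implies (c).

Under (c), choose a representative $Y$ of each isomorphism class of $I$-sets of size less than $\lambda$. Take as shapes the pairs $(Y,t)$ with $t\in FY$, with the index of $t$ and positions $Y$. The map $((Y,t),f)\mapsto Ff(t)$ is a natural surjection onto $F$, and its kernel is a presentation.

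Finally, every accessible endofunctor of a locally presentable category has a final coalgebra [3].

(2) Let $D_0=\emptyset$ and $D_{\xi+1}=d[FD_\xi]$, with unions at limit ordinals. This increasing chain stabilises at a subalgebra, hence at $D$. Given an algebra $(X,s)$, define $h_\xi:D_\xi\to X$ by $h_{\xi+1}=s\circ Fh_\xi\circ d^{-1}$, again with unions at limits. By induction each map extends the earlier ones, and the eventual map is a morphism. It is unique because the equaliser of two morphisms is a subalgebra. ∎

Bounded natural functors [15] are accessible and preserve injections, so they are presented. So is any quotient of a polynomial functor on $\mathbf{Set}$ [6], once $F\emptyset$ is replaced by its image in $F1$. The following proposition shows that arbitrary functors give no further data types.

**Proposition 2.5.** *Let $D\neq\emptyset$ be an initial algebra (respectively, a final coalgebra) of an arbitrary functor $G:\mathbf{Set}^I\to\mathbf{Set}^I$. Let $J$ be the set of indices occurring in $D$. There are a presented functor $F$ on $\mathbf{Set}^J$ and a bijection $FD\cong GD$ under which $D$ is an initial $F$-algebra (respectively, a final $F$-coalgebra).*

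*Proof.* By Lambek's lemma, the structure of $D$ gives a bijection $d:GD\to D$. Hence $GY$ is a $J$-set for every $Y\subseteq D$. For a $J$-set $X$, put
$$FX=\{G(\iota_1\circ f)(t)\mid Y\subseteq D,\ t\in GY,\ f:Y\to X\}\subseteq G(X+D),$$
and let $Fh$ be the restriction of $G(h+\mathrm{id}_D)$.

If $h$ is injective, then $h+\mathrm{id}_D$ has a left inverse, because $D$ has an element of every index in $J$. So $F$ preserves injections. It also satisfies condition (c) of Lemma 2.4(1), hence it is presented.

The set $FD$ is the image of $G\iota_1$, so $G[\mathrm{id},\mathrm{id}]$ restricts to a bijection $FD\to GD$. Under this bijection, $Fh$ is the restriction of $G[h,\mathrm{id}]$ for every $h:X\to D$.

Suppose that $D$ is initial for $G$. For $Y\subseteq D$, the subset $FY$ of $GD$ contains the image of $GY$. Thus every $F$-subalgebra is a $G$-subalgebra and equals $D$. Lemma 2.4(2) applies.

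Suppose that $D$ is final for $G$, and let $\delta:X\to FX$. Give $X+D$ the $G$-coalgebra structure $[\delta,G\iota_2\circ d^{-1}]$. A morphism from it to $D$ is the identity on $D$, so it has the form $[h,\mathrm{id}]$. Such a map is a morphism exactly when $d^{-1}\circ h=Fh\circ\delta$. Hence exactly one $h$ satisfies this equation. ∎

## 3 Matching Logic (ML)

We use applicative ML [10]. Its patterns are
$$\varphi::=x\mid X\mid\sigma\mid\varphi\,\varphi\mid\bot\mid\varphi\to\varphi\mid\exists x.\,\varphi\mid\mu X.\,\varphi,$$
where the body of $\mu X$ is positive in $X$. A model is a non-empty set $M$ with an application $M\times M\to\mathcal P(M)$ and a subset for each symbol $\sigma$.

Under a valuation, a pattern denotes a subset of $M$. Element variables $x$ denote singletons, and application extends to sets by union. The connectives are the Boolean operations, $\exists$ is union, and $\mu$ is the least fixpoint. An axiom holds if it denotes $M$ under all valuations, so its free set variables range over all subsets of $M$.

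We write $\vdash$ for the standard sound proof system [10, 11], displayed in [8, Table 1]. It includes the Hilbert rules for connectives and quantifiers, and the rules Substitution, Pre-Fixpoint and Knaster–Tarski:
$$\frac{\varphi}{\varphi[\psi/X]}\qquad\quad\varphi[\mu X.\varphi/X]\to\mu X.\varphi\qquad\quad\frac{\varphi[\psi/X]\to\psi}{(\mu X.\varphi)\to\psi}.$$

#### Equality and membership

All our theories contain a symbol $\mathsf{def}$ and the axiom (Definedness) $\forall x.\lceil x\rceil$, where $\lceil\varphi\rceil\equiv\mathsf{def}\,\varphi$. Put $x\in\varphi\equiv\lceil x\wedge\varphi\rceil$ and, for variables, $x=y\equiv x\in y$. We use these standard derived rules [10, 11].

- **(D1)** Equality is reflexive, and equal variables can be interchanged in fixpoint-free patterns.
- **(D2)** Membership commutes with the connectives and with quantifiers over other variables. Moreover, $(x\in\lceil\varphi\rceil)\leftrightarrow\lceil\varphi\rceil$ is derivable.
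- **(D3)** For $x$ not free in $\varphi$, the pattern $\varphi$ is derivable if and only if $x\in\varphi$ is.

#### First-order reasoning

We use symbols as relations, writing $r(x_1,\dots,x_n)\equiv\lceil r\,x_1\cdots x_n\rceil$ for $n\ge1$. A *formula* is a first-order combination of atoms $x=y$, $r(\bar x)$ and $x\in K$, where $K$ is a pattern without free element variables. A formula denotes $M$ when true and $\emptyset$ when false.

Functions and constants are represented by their graphs. Terms are eliminated with existential quantifiers, so an atom containing an undefined term is false. We put $\{x\mid\theta\}\equiv\exists x.\,x\wedge\theta$.

A *fixpoint body* is a formula $\theta(x)$ with no other free element variable, in which $X$ occurs only positively and only in atoms $y\in X$. We write $\theta[\psi]$ for the result of replacing each such atom by $\psi(y)$. Besides $\mu X.\{x\mid\theta\}$, we use the greatest fixpoint
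$$\nu X.\{x\mid\theta\}\equiv\neg\mu X.\{x\mid\neg\theta[\,\cdot\notin X]\}.$$

**Lemma 3.1.** *In every theory containing (Definedness):*

1. *First-order consequences of derivable formulas are derivable, where each $x\in K$ counts as a unary predicate.*
2. *For every formula $\theta(x)$, the equivalence $y\in\{x\mid\theta\}\leftrightarrow\theta(y)$ is derivable.*
3. *Let $K_\mu$ and $K_\nu$ be the two fixpoints of a body $\theta$. For both, the unfolding law $x\in K\leftrightarrow\theta[\,\cdot\in K](x)$ is derivable. For every formula $\psi(x)$, possibly with parameters, so are induction and coinduction:*
$$\forall x(\theta[\psi](x)\to\psi(x))\ \to\ \forall x(x\in K_\mu\to\psi(x)),$$
$$\forall x(\psi(x)\to\theta[\psi](x))\ \to\ \forall x(\psi(x)\to x\in K_\nu).$$

*Proof.* (1) The system contains a complete calculus for first-order logic. The equality axioms for atoms follow from (D1), together with Substitution for the atoms $x\in K$.

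(2) By (D2) and induction on $\theta$, we derive $(y\in\theta)\leftrightarrow\theta$. So $y\in\{x\mid\theta\}$ is equivalent to $\exists x.\,y=x\wedge\theta$.

(3) Let $\chi$ be the premise of the induction formula, and put $\psi'\equiv\chi\to\psi$. The formula $\theta[\psi'](x)\to\psi'(x)$ is first-order valid, by cases on $\chi$. By (2), (D2) and (D3), it yields the premise of Knaster–Tarski for the pattern $\{x\mid\psi'\}$. The conclusion of that rule yields $x\in K_\mu\to\psi'(x)$, which proves induction.

Pre-Fixpoint gives one direction of unfolding. The other follows by monotonicity and induction with $\psi=\theta[\,\cdot\in K_\mu]$. The claims for $K_\nu$ follow by taking complements. ∎

Thus a first-order argument that uses unfolding, induction and coinduction is an ML derivation. By Substitution and (2), it may also instantiate the set variables of axioms and earlier theorems with *definable* sets, that is, sets given by formulas. All our derivations have this form.

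**Lemma 3.2.** *Every infinite structure for a finite relational signature underlies an ML model of (Definedness) with the same carrier and the same true atoms $r(\bar x)$.*

*Proof.* Treat $\mathsf{def}$ as a unary relation that is always true. Choose distinct elements $r_{\bar x}\in M$, one for each symbol $r$ and each tuple $\bar x$ shorter than its arity. Interpret $r$ as $\{r_{()}\}$. If $\bar xy$ is still shorter than the arity, let $r_{\bar x}$ applied to $y$ be $\{r_{\bar xy}\}$. Otherwise let it be $M$ or $\emptyset$, according to the truth of $r(\bar x,y)$. All other applications are empty. ∎

## 4 Specifying Initial Algebras and Final Coalgebras of Presented Functors in ML

**Definition 4.1.** The *base theory* $\Gamma_0$ consists of (Definedness) and the axioms of Section 4.1. The theory $\Gamma^\mu$ adds the two axioms of Section 4.2. The theory $\Gamma$ adds to $\Gamma^\mu$ the three axioms of Section 4.3.

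### 4.1 Expressing Presentations in ML

Indices are represented by a relation $x\sim y$, read "$x$ and $y$ have the same index".

- **(Index)** $\sim$ is an equivalence relation on the carrier.
- **(Pair)** $\langle x,y\rangle$ is a total injective binary function with $\langle x,y\rangle\sim x$, and $\mathit{nil}$ is a constant that is not a pair.

A set $R$ is also read as the binary relation $R(x,y)\equiv\langle x,y\rangle\in R$. We write $R\doteq R'$ for $\forall x,y.\,R(x,y)\leftrightarrow R'(x,y)$. The formula $H:X\to Y$ says that the relation $H$ is single-valued, has domain $X$, takes values in $Y$, and is contained in $\sim$. We then write $Hx$ for its value at $x$.

The shapes form a unary relation $A$. The positions form a binary relation, written $b\in B[a]$. The layers form a unary relation $\mathit{Lay}$, over which $p,q,p',q'$ range.

- **(Layer)** $\mathrm{sh}$ is a function from $\mathit{Lay}$ to $A$ with $\mathrm{sh}\,p\sim p$. The partial function $p(b)$ is defined exactly for $b\in B[\mathrm{sh}\,p]$, and then $p(b)\sim b$.
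- **(Ext)** $\mathrm{sh}\,p=\mathrm{sh}\,q\wedge(\forall b\in B[\mathrm{sh}\,p].\,p(b)=q(b))\to p=q$.
- **(Tab)** $\forall a\in A.\ (R:B[a]\to\top)\to\exists p.\ \mathrm{sh}\,p=a\wedge\forall b\in B[a].\,R(b,p(b))$.

In [13] the last two axioms concern functions into $\mu F$. Here they concern the whole carrier, which lets us speak about other algebras and coalgebras. Empty sets of shapes or positions need no special treatment. We use the notations
$$\begin{aligned}
p\in P(X)&\equiv\forall b\in B[\mathrm{sh}\,p].\ p(b)\in X,\\
p\mathrel{\overline R}q&\equiv\mathrm{sh}\,p=\mathrm{sh}\,q\wedge\forall b\in B[\mathrm{sh}\,p].\ R(p(b),q(b)),\\
(p,p')\sqsubseteq(q,q')&\equiv\mathrm{sh}\,p=\mathrm{sh}\,q\wedge\mathrm{sh}\,p'=\mathrm{sh}\,q'\wedge\forall b,b'.\ \big(p(b)=p'(b')\to q(b)=q'(b')\big).
\end{aligned}$$

The quotient is a further parameter, given by a binary relation $\approx$.

- **(Equiv)** $\approx$ is an equivalence relation on $\mathit{Lay}$ contained in $\sim$.
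- **(Subst)** $p\approx p'\wedge(p,p)\sqsubseteq(q,q)\wedge(p,p')\sqsubseteq(q,q')\wedge(p',p')\sqsubseteq(q',q')\to q\approx q'$.

The three conditions in (Subst) say that one function on children transforms $p$ into $q$ and $p'$ into $q'$.

**Lemma 4.2.** *The following is derivable from $\Gamma_0$ for definable $H,X,Y$. If $H:X\to Y$, then every $p\in P(X)$ has a unique $q$ with $p\mathrel{\overline H}q$. This layer, written $H_*p$, lies in $P(Y)$. The operation $H\mapsto H_*$ preserves identities and composition, and $H_*$ preserves $\approx$.*

*Proof.* For existence, apply (Tab) to $\{\langle b,y\rangle\mid H(p(b),y)\}$. Uniqueness and the functor laws follow from (Ext). The last claim follows from (Subst). ∎

**Notation for models.** Let $M\models\Gamma_0$ and $I_M=M/{\sim}$. Then $M$ is an $I_M$-set, and its subsets $A$ and $B[a]$ form an indexed container with functor $P_M$. By (Layer), (Ext) and (Tab), we may identify $\mathit{Lay}$ with $P_MM$.

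By (Pair), $M$ is infinite, and $y\mapsto\langle x,y\rangle$ embeds $M$ into the class of $x$. Consequently,
$$\text{every $I_M$-set of cardinality at most $|M|$ embeds into $M$.}\tag{1}$$
For any $I_M$-set $X$ and $p,q\in P_MX$, choose an injection $j$ of their children into $M$. Define $p\approx_Xq$ to mean $j_*p\approx j_*q$.

**Lemma 4.3.** *These relations form a presentation $\mathbb P_M$. For $X\subseteq M$, its functor $F_M$ satisfies $F_MX=P(X)/{\approx}$.*

*Proof.* Two choices of $j$ give pairs of layers with the same coincidence relation. So the choice is irrelevant, by (Subst). Using one injection for the children of three layers, (Equiv) shows that $\approx_X$ is an equivalence relation that respects indices.

A map $h$ preserves coincidences between children, so $h_*$ preserves $\approx$ by (Subst). An injective $h$ also reflects coincidences, so $h_*$ then reflects $\approx$. For $X\subseteq M$, take $j$ to be the inclusion. ∎

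### 4.2 Specifying the Initial Algebra

The constructor identifies exactly the equivalent layers.

- **(Functional)** $\mathit{cons}$ is a function with domain $\mathit{Lay}$, and $\mathit{cons}\,p\sim p$.
- **(No Confusion)** $\mathit{cons}\,p=\mathit{cons}\,q\leftrightarrow p\approx q$.

The carriers of the two data types are the patterns
$$L\equiv\mu X.\,\Phi(X),\qquad U\equiv\nu X.\,\Phi(X),\qquad\text{where }\Phi(X)\equiv\{x\mid\exists p\in P(X).\ x=\mathit{cons}\,p\}.$$
Lemma 3.1 gives induction on $L$ and coinduction on $U$.

#### Adequacy

**Theorem 4.4.** *In every model $M$ of $\Gamma^\mu$, the map $[p]\mapsto\mathit{cons}\,p$ makes $L$ an initial $F_M$-algebra.*

*Proof.* By Lemma 4.3 and (No Confusion), this map is a bijection $F_MX\to\Phi(X)$ for every $X\subseteq M$. Since $L=\Phi(L)$, it gives a bijective algebra structure on $L$. A subalgebra $X$ satisfies $\Phi(X)\subseteq X$, so it contains $L$. Apply Lemma 2.4(2). ∎

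#### Deriving the Iteration Principle

Let $C,S,H$ be set variables, and put
$$\begin{aligned}
\mathit{Alg}(C,S)&\equiv(S:P(C)\to C)\wedge\forall p,q\in P(C).\ (p\approx q\to Sp=Sq),\\
\mathit{Hom}(H)&\equiv(H:L\to C)\wedge\forall p\in P(L).\ H(\mathit{cons}\,p)=S(H_*p),\\
\mathit{Fold}&\equiv\mu R.\,\{\langle\mathit{cons}\,p,\,Sq\rangle\mid p\in P(L)\wedge q\in P(C)\wedge p\mathrel{\overline R}q\wedge(p,p)\sqsubseteq(q,q)\}.
\end{aligned}$$
In such comprehensions, the displayed element variables are existentially quantified. The last conjunct requires equal children to receive equal values. It lets us compare two decompositions of an element before we know that $\mathit{Fold}$ is a function.

**Theorem 4.5.** $\Gamma^\mu\vdash\mathit{Alg}(C,S)\to(\mathit{Hom}(H)\leftrightarrow H\doteq\mathit{Fold})$.

*Proof.* We reason as permitted by Lemma 3.1 and assume $\mathit{Alg}(C,S)$. By unfolding, $\mathit{Fold}(x,y)$ implies $x\in L$, $y\in C$ and $x\sim y$.

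*$\mathit{Fold}$ is single-valued.* Use induction on $\mathit{Fold}$ with
$$\psi(x,y)\equiv\mathit{Fold}(x,y)\wedge\forall y'.\,(\mathit{Fold}(x,y')\to y'=y).$$
Let $p\in P(L)$ and $q\in P(C)$ satisfy $p\mathrel{\overline\psi}q$ and $(p,p)\sqsubseteq(q,q)$. Then $\mathit{Fold}(\mathit{cons}\,p,Sq)$. Suppose that also $\mathit{Fold}(\mathit{cons}\,p,y')$. Unfolding gives $p'\in P(L)$ and $q'\in P(C)$ with
$$\mathit{cons}\,p'=\mathit{cons}\,p,\qquad y'=Sq',\qquad p'\mathrel{\overline{\mathit{Fold}}}q',\qquad(p',p')\sqsubseteq(q',q').$$
If $p(b)=p'(b')$, then both $\psi(p(b),q(b))$ and $\mathit{Fold}(p(b),q'(b'))$ hold, so $q(b)=q'(b')$. Thus $(p,p')\sqsubseteq(q,q')$. By (No Confusion), $p\approx p'$. By (Subst), $q\approx q'$, and therefore $y'=Sq$.

*$\mathit{Fold}$ is a total morphism.* Let $D\subseteq L$ be its domain, so that $\mathit{Fold}:D\to C$. For $p\in P(D)$, Lemma 4.2 gives $q=\mathit{Fold}_*p$, and single-valuedness gives $(p,p)\sqsubseteq(q,q)$. Hence $\mathit{Fold}(\mathit{cons}\,p,Sq)$. Induction on $L$ now gives $D=L$, and the same calculation gives $\mathit{Hom}(\mathit{Fold})$.

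*Uniqueness.* Assume $\mathit{Hom}(H)$. If $H$ and $\mathit{Fold}$ agree on the children of $p\in P(L)$, then $H_*p=\mathit{Fold}_*p$ by (Ext). So they agree on $\mathit{cons}\,p$. By induction they agree on $L$. ∎

Let $L\otimes C\equiv\{\langle x,y\rangle\mid x\in L\wedge y\in C\wedge x\sim y\}$, with projections $\pi_1$ and $\pi_2$.

**Corollary 4.6** (Primitive recursion). *There is a pattern $\mathit{Rec}$ for which $\Gamma^\mu$ derives the following. If $S:P(L\otimes C)\to C$ is constant on $\approx$-classes, then $\mathit{Rec}$ is the unique $H:L\to C$ with*
$$H(\mathit{cons}\,p)=S(\langle\mathrm{id},H\rangle_*p)\qquad\text{for all }p\in P(L).$$

*Proof.* By Lemma 4.2, $S'q=\langle\mathit{cons}((\pi_1)_*q),Sq\rangle$ defines an algebra on $L\otimes C$. Let $K$ be its fold. Both $\pi_1K$ and the identity are morphisms into $(L,\mathit{cons})$, so they agree by Theorem 4.5. Hence $K=\langle\mathrm{id},\mathit{Rec}\rangle$, where $\mathit{Rec}\equiv\pi_2K$. A function $H$ satisfies the displayed equation exactly when $\langle\mathrm{id},H\rangle$ is a morphism for $S'$, that is, exactly when $\langle\mathrm{id},H\rangle\doteq K$. ∎

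**Remark 4.7.** The relation $\approx$ imposes equations of depth one. Deeper equations can be imposed on $L$ by a least congruence, as in [9] for finitary signatures.

Let $Q$ be a relation on $L$ contained in $\sim$. A $\mu$-pattern defines the least equivalence $R$ on $L$ that contains $Q$ and relates $\mathit{cons}\,p$ to $\mathit{cons}\,q$ whenever $p\mathrel{\overline R}q$. In a model, let $k:L\to L/R$ be the quotient map and $s$ a section. Since $p\mathrel{\overline R}(sk)_*p$, the structure $k\circ\mathit{cons}\circ F_Ms$ makes $k$ a morphism.

The kernel of any morphism from $L$ that identifies the pairs of $Q$ is closed under the clauses defining $R$. Such a morphism factors uniquely through $k$, and the factor is a morphism because $F_Mk$ is surjective. So $L/R$ is initial among the algebras that satisfy $Q$.

### 4.3 Specifying the Final Coalgebra

An element of $U$ may have many decompositions, and the destructor selects one. Bisimilarity and behaviour allow any decomposition at each step.

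We describe trees by labelling paths with shapes, where the path $\pi$ extended by the position $b$ is $\langle b,\pi\rangle$. The formula $\mathit{Forest}(T)$ says that $T$ is single-valued and that
$$\forall\pi,a.\ T(\pi,a)\to a\in A\wedge a\sim\pi\wedge\forall b\in B[a].\,\exists a'.\,T(\langle b,\pi\rangle,a').$$
Put
$$\begin{aligned}
\mathit{Bis}&\equiv\nu R.\,\{\langle\mathit{cons}\,p,\mathit{cons}\,q\rangle\mid p,q\in P(U)\wedge p\mathrel{\overline R}q\},\\
\mathit{Beh}_T&\equiv\nu R.\,\{\langle\pi,\mathit{cons}\,q\rangle\mid q\in P(U)\wedge T(\pi,\mathrm{sh}\,q)\wedge\forall b\in B[\mathrm{sh}\,q].\,R(\langle b,\pi\rangle,q(b))\}.
\end{aligned}$$
The remaining axioms of $\Gamma$ are:

- **(Destructor)** $\mathit{out}:U\to P(U)$, and $\mathit{cons}(\mathit{out}\,x)=x$ for all $x\in U$.
- **(Bisimilarity)** $\mathit{Bis}(x,y)\to x=y$.
- **(Realisation)** $\mathit{Forest}(T)\to\forall\pi,a.\ (T(\pi,a)\to\exists x.\,\mathit{Beh}_T(\pi,x))$.

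Coinduction and (Bisimilarity) give the *Bisimulation Principle*: a definable relation $R$ is contained in equality if each of its pairs has the form $(\mathit{cons}\,p,\mathit{cons}\,q)$ with $p,q\in P(U)$ and $p\mathrel{\overline R}q$.

#### Deriving the Coiteration Principle

A coiterative definition assigns a layer of states to each state, so it is a function $S:C\to P(C)$. It represents the coalgebra $c\mapsto[Sc]$. In a model, every coalgebra on a subset of the carrier has such a representative, by the axiom of choice. Put
$$\begin{aligned}
\mathit{Sol}(H)&\equiv(H:C\to U)\wedge\forall c\in C.\ Hc=\mathit{cons}(H_*(Sc)),\\
\mathit{Unf}&\equiv\nu R.\,\{\langle c,\mathit{cons}\,q\rangle\mid c\in C\wedge q\in P(U)\wedge(Sc)\mathrel{\overline R}q\}.
\end{aligned}$$

**Theorem 4.8.** $\Gamma\vdash(S:C\to P(C))\to(\mathit{Sol}(H)\leftrightarrow H\doteq\mathit{Unf})$.

*Proof.* Assume $S:C\to P(C)$. By unfolding, $\mathit{Unf}(c,x)$ implies $c\in C$, $x\in U$ and $c\sim x$.

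*Unravelling $S$.* Let $\mathit{St}$ be the $\mu$-pattern for the least relation such that:

- (i) $\mathit{St}(\langle c,\mathit{nil}\rangle,c)$ for $c\in C$;
- (ii) if $\mathit{St}(\pi,c)$ and $b\in B[\mathrm{sh}(Sc)]$, then $\mathit{St}(\langle b,\pi\rangle,(Sc)(b))$.

By unfolding, $\mathit{St}(\pi,c)$ implies that $\pi$ is a pair, $c\in C$ and $\pi\sim c$. Since $\mathit{nil}$ is not a pair, no path is produced by both clauses.

We show by induction on $\mathit{St}$ that it is single-valued. A path produced by (i) determines its state, by injectivity of pairing. A path produced by (ii) determines $b$ and $\pi$. By the induction hypothesis, $\pi$ determines $c$, so the state $(Sc)(b)$ is determined too.

It follows that $T\equiv\{\langle\pi,\mathrm{sh}(Sc)\rangle\mid\mathit{St}(\pi,c)\}$ satisfies $\mathit{Forest}(T)$.

*$\mathit{Unf}$ is total.* Let $\psi(c,x)\equiv\exists\pi.\,\mathit{St}(\pi,c)\wedge\mathit{Beh}_T(\pi,x)$. Suppose that $\pi$ witnesses $\psi(c,x)$. Unfolding $\mathit{Beh}_T$ gives $q\in P(U)$ with $x=\mathit{cons}\,q$ and $\mathrm{sh}\,q=\mathrm{sh}(Sc)$, such that $\mathit{Beh}_T(\langle b,\pi\rangle,q(b))$ for every position $b$. By (ii), $(Sc)\mathrel{\overline\psi}q$. So $\psi$ is contained in $\mathit{Unf}$, by coinduction. For every $c\in C$, (Realisation) at the path $\langle c,\mathit{nil}\rangle$ supplies an $x$ with $\psi(c,x)$.

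*$\mathit{Unf}$ is single-valued.* Let $R(x,y)\equiv\exists c.\,\mathit{Unf}(c,x)\wedge\mathit{Unf}(c,y)$. For such a pair, unfolding gives $q,q'\in P(U)$ with $x=\mathit{cons}\,q$ and $y=\mathit{cons}\,q'$, where $Sc$ is related to both by $\overline{\mathit{Unf}}$. Hence $q\mathrel{\overline R}q'$. The Bisimulation Principle gives $x=y$.

*Existence and uniqueness.* We now have $\mathit{Unf}:C\to U$, and unfolding together with Lemma 4.2 gives $\mathit{Sol}(\mathit{Unf})$. If $\mathit{Sol}(H)$, then $H$ is contained in $\mathit{Unf}$ by coinduction, with the witnesses $q=H_*(Sc)$. Both are functions with domain $C$, so $H\doteq\mathit{Unf}$. ∎

Let $U\oplus C$ be the disjoint union formed with $\iota_1x=\langle x,\mathit{nil}\rangle$ and $\iota_2c=\langle c,\langle\mathit{nil},\mathit{nil}\rangle\rangle$.

**Corollary 4.9** (Primitive corecursion). *There is a pattern $\mathit{Corec}$ for which $\Gamma$ derives the following. If $S:C\to P(U\oplus C)$, then $\mathit{Corec}$ is the unique $H:C\to U$ with*
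$$Hc=\mathit{cons}([\mathrm{id},H]_*(Sc))\qquad\text{for all }c\in C.$$

*Proof.* Put $S'(\iota_1x)=(\iota_1)_*(\mathit{out}\,x)$ and $S'(\iota_2c)=Sc$. Let $K$ be the solution for $S'$ given by Theorem 4.8. Both $K\iota_1$ and the identity are solutions for $\mathit{out}:U\to P(U)$, so they agree. Hence $K=[\mathrm{id},\mathit{Corec}]$, where $\mathit{Corec}\equiv K\iota_2$. A function $H$ satisfies the displayed equation exactly when $[\mathrm{id},H]$ is a solution for $S'$, that is, exactly when $[\mathrm{id},H]\doteq K$. ∎

#### Adequacy

**Theorem 4.10.** *In every model $M$ of $\Gamma$, the map $x\mapsto[\mathit{out}\,x]$ makes $U$ a final $F_M$-coalgebra.*

*Proof.* This map is the inverse of the bijection $F_MU\to\Phi(U)=U$. Let $\delta:X\to F_MX$ be a coalgebra of any cardinality. Choose $s:X\to P_MX$ with $\delta(x)=[s(x)]$. A map $h:X\to U$ is a morphism exactly when, for all $x$,
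$$h(x)=\mathit{cons}(h_*s(x)).\tag{2}$$

Let $X_x$ be the set of elements reachable from $x$ by repeatedly taking children under $s$, including $x$ itself. Each is reached along a finite sequence of positions, so $|X_x|\le|M|$. By (1), we can transport $(X_x,s)$ to a subset $C\subseteq M$ with a function $S:C\to P(C)$. By soundness and Theorem 4.8, equation (2) has exactly one solution $h_x$ on $X_x$.

For $y\in X_x$, the restriction of $h_x$ to $X_y$ is a solution, so it equals $h_y$. Thus $h(x)=h_x(x)$ extends every $h_x$ and solves (2) on $X$. Any solution on $X$ restricts to $h_x$ on each $X_x$, so it equals $h$. ∎

**Theorem 4.11.** *For every presentation $\mathbb P$ there are arbitrarily large models $M$ of $\Gamma$ with $\mathbb P_M\cong\mathbb P$.*

The proof is in Appendix A. Together with Proposition 2.5, it shows that every non-empty initial algebra or final coalgebra of an endofunctor of $\mathbf{Set}^I$ occurs as $L$ or $U$ in a model of $\Gamma$.

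### 4.4 Capturing the Parameters

Theorems 4.4 and 4.10 are relative to $\mathbb P_M$. We now determine how far further axioms can fix $\mathbb P_M$. A *finite extension* $\Gamma'$ of $\Gamma$ adds finitely many symbols and finitely many arbitrary patterns. It *specifies* the class of presentations that are isomorphic to $\mathbb P_M$ for some $M\models\Gamma'$.

A class is $\Sigma_2$ if it has a parameter-free set-theoretic definition $\exists y\forall z\,\delta$ with $\delta$ bounded. We use the standard equivalent form: for some formula $\psi$, the class consists of those $w$ such that
$$w\in V_\alpha\ \text{ and }\ V_\alpha\models\psi(w)\quad\text{for some limit ordinal }\alpha.\tag{3}$$
Here $V_\alpha$ is the cumulative hierarchy. The equivalence holds because being a level $V_\alpha$ is a $\Pi_1$ property, and $V_\beta$ is $\Sigma_1$-elementary in the universe whenever $\beta=\beth_\beta$.

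**Theorem 4.12.** *An isomorphism-closed class $\mathcal K$ of presentations is specified by a finite extension of $\Gamma$ if and only if it is $\Sigma_2$.*

*Proof.* Let $\Gamma'$ specify $\mathcal K$. The statement "$M\models\Gamma'$ and $w\cong\mathbb P_M$" involves only sets whose ranks exceed those of $M$ and $w$ by a finite amount. Every limit level $V_\alpha$ containing $M$ and $w$ therefore evaluates it correctly. Since $\Gamma'$ is finite, quantifying over $M$ gives a parameter-free definition of the form (3).

Conversely, let (3) define $\mathcal K$. Add unary relations $O$ and $W$, binary relations $<$ and $\varepsilon$, a function $\mathrm{rk}$ from $W$ to $O$, and a constant $w\in W$. These need not respect indices. Add the following axioms, in which $X$ is a free set variable.

- **(Order)** $<$ is a strict linear order on the non-empty set $O$, with no last element. If $X\subseteq O$ is non-empty, it has a least element.
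- **(Rank)** $\varepsilon$ is an extensional relation on $W$, and $x\mathrel\varepsilon y$ implies $\mathrm{rk}\,x<\mathrm{rk}\,y$.
- **(Full)** If $o\in O$, $X\subseteq W$ and $\mathrm{rk}\,x<o$ for all $x\in X$, then $X$ is the set of $\varepsilon$-members of some $y\in W$ with $\mathrm{rk}\,y\le o$.
- **(Def)** $\psi(w)$, with quantifiers restricted to $W$ and with $\varepsilon$ for membership.

In a model, $(O,<)$ is isomorphic to a limit ordinal $\alpha$. By (Rank), $(W,\varepsilon)$ has a transitive collapse. We claim that the elements with $\mathrm{rk}\le o$ collapse onto $V_{o+1}$. By induction, those with $\mathrm{rk}<o$ collapse onto $V_o$. Then (Rank) gives one inclusion and (Full) the other. Hence $(W,\varepsilon)\cong(V_\alpha,\in)$, and by (Def) the element $w$ represents a presentation $(I^w,A^w,B^w,E^w)\in\mathcal K$.

Finally add three function symbols $i$, $g$, $g'$ and one more axiom.

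- **(Link)** $i$ maps the carrier onto $I^w$ and has kernel $\sim$. The function $g$ is a bijection from $A$ to $A^w$, and each $g'(a,-)$ is a bijection from $B[a]$ to $B^w[g(a)]$. These bijections preserve indices along $i$. For all layers $p,q$, we have $p\approx q$ if and only if $E^w$ contains the triple formed by their shapes and their coincidence relation, transported along $g$ and $g'$.

This is a first-order formula. The components of $w$ and all possible triples lie in $V_\alpha$, where they are described by bounded formulas in $\varepsilon$.

By (1) and (Tab), every possible coincidence relation is realised by a pair of layers in $M$. So (Link) gives an isomorphism between $\mathbb P_M$ and the presentation represented by $w$. Hence $\mathbb P_M\in\mathcal K$.

Now let $\mathbb P\in\mathcal K$, with a witness $\alpha$ for (3). By Theorem 4.11, choose $M\models\Gamma$ with $\mathbb P_M\cong\mathbb P$ and $|M|\ge|V_\alpha|$. Interpret $O$ and $W$ by copies of $\alpha$ and $V_\alpha$ in $M$, with the usual order, membership and rank. Interpret $w$ by $\mathbb P$, and $i,g,g'$ by the isomorphism. Every axiom depends only on this relational structure, so Lemma 3.2 gives a model of the extension with presentation $\mathbb P$. ∎

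We say that $\Gamma'$ *captures $F$ absolutely* if it is satisfiable and $F_M\cong F$ in all its models. Here and in the next statement, functors are compared up to a bijection of their index sets. In that case $L\cong\mu F$ and $U\cong\nu F$ in every model.

**Corollary 4.13.** *A presented functor $F$ is captured absolutely by a finite extension of $\Gamma$ if and only if some non-empty $\Sigma_2$ class consists of presentations of $F$. This holds, in particular, if $F$ has a presentation that is a parameter-free definable element of $V_{\omega+\omega}$.*

*Proof.* The closure of a $\Sigma_2$ class under isomorphism is $\Sigma_2$, so Theorem 4.12 gives the equivalence. For the last claim, let $\psi$ in (3) state the given definition and assert that there is exactly one non-zero limit ordinal. ∎

This covers the real numbers as a set of shapes and the family $n\mapsto\{0,\dots,n-1\}$ of positions. These are the two examples that [13] lists as outside its absolute capture theorem.

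**Remark 4.14.** Free set variables cannot be avoided by a different choice of axioms. Writing out the semantics translates a finite theory without them into a sentence of least fixpoint logic, with application as a ternary relation. Every satisfiable sentence of that logic has a countable model [12]. So no such theory captures absolutely an uncountable data type, such as the streams of bits.

## 5 Case Study: Finite Sets and Markov Chains

**The ML specification.** For concrete functors, direct axioms are usually much simpler than those of Theorem 4.12. For finite sets, extend $\Gamma$ by
$$\begin{gathered}
x\sim y,\qquad a\in A\leftrightarrow a\in\mu X.\{n\mid n=\mathit{nil}\vee\exists m\in X.\ n=\langle m,m\rangle\},\\
b\notin B[\mathit{nil}],\qquad\forall n\in A.\ \big(b\in B[\langle n,n\rangle]\leftrightarrow b\in B[n]\vee b=n\big),\\
p\approx q\leftrightarrow\forall x.\,\big((\exists b.\,p(b)=x)\leftrightarrow(\exists b.\,q(b)=x)\big).
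\end{gathered}$$
By (Pair), $A$ is a copy of $\mathbb N$ in every model, and $B[n]$ is the set of predecessors of $n$. So $F_M$ is the finite powerset functor. The extension is satisfiable because Appendix A may embed the shapes and positions arbitrarily, after choosing the pairing.

This functor is not polynomial. Its values at $\emptyset$ and $1$ would force the form $1+X^B$, and $1+2^{|B|}\neq4$.

**The two data types.** In every model, $L$ is the algebra of hereditarily finite sets. Likewise, $U$ is the coalgebra of finitely branching pointed graphs modulo bisimilarity, the known final coalgebra of this functor (see [3, 7]). Corollary 4.6 is recursion on membership. Theorem 4.8 is the finitely branching form of Aczel's solution lemma [4]. For example, one state that is its own only child yields a derivation that exactly one $x\in U$ satisfies $x=\{x\}$.

**Markov chains.** Let $\mathcal DX$ be the set of finitely supported probability distributions on $X$, and let $FX=\{0,1\}\times\mathcal DX$. A shape is a bit together with a finite tuple of positive reals of sum $1$, and its positions are the places in the tuple. Two layers are related if their bits agree and they give each element the same total weight.

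This presentation is definable in $V_{\omega+\omega}$. By Corollary 4.13, a finite theory captures absolutely the behaviours of finitely branching Markov chains with one observable bit and arbitrary real transition probabilities.

## 6 Conclusion

Matching logic captures the initial algebra and the final coalgebra of every presented functor on indexed sets. By Proposition 2.5, other endofunctors of these categories give no further non-empty data types. Theorem 4.12 determines exactly which parameters finite extensions of the theory can fix.

The adequacy, satisfiability and definability results are semantic. The induction, coinduction, bisimulation, iteration and recursion principles, and the duals of the last two, are theorems of the ML proof system. We have given their derivations through Lemma 3.1, and have not produced machine-checked proof objects. Producing such objects and treating base categories other than $\mathbf{Set}^I$ remain to be done.

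## References

1. J. Adámek. Free algebras and automata realizations in the language of categories. *Comment. Math. Univ. Carolinae* 15, 1974.
2. J. Adámek, H. P. Gumm, V. Trnková. Presentation of set functors: a coalgebraic perspective. *J. Logic Comput.* 20, 2010.
3. J. Adámek, S. Milius, L. S. Moss. *Initial Algebras and Terminal Coalgebras*. Cambridge University Press, 2025.
4. P. Aczel. *Non-Well-Founded Sets*. CSLI, 1988.
5. T. Altenkirch, N. Ghani, P. Hancock, C. McBride, P. Morris. Indexed containers. *J. Funct. Program.* 25, 2015.
6. J. Avigad, M. Carneiro, S. Hudon. Data types as quotients of polynomial functors. *ITP*, 2019.
7. M. Barr. Terminal coalgebras in well-founded set theory. *Theoret. Comput. Sci.* 114, 1993.
8. P. Bereczky, X. Chen, D. Horpácsi, L. Peña, J. Tušil. Mechanizing matching logic in Coq. arXiv:2201.05716, 2022.
9. X. Chen, D. Lucanu, G. Roşu. Initial algebra semantics in matching logic. Technical report, University of Illinois, hdl:2142/107781, 2020.
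10. X. Chen, D. Lucanu, G. Roşu. Matching logic explained. *J. Log. Algebr. Methods Program.* 120, 2021.
11. X. Chen, G. Roşu. Matching μ-logic. *LICS*, 2019.
12. E. Grädel. Guarded fixed point logics and the monadic theory of countable trees. *Theoret. Comput. Sci.* 288, 2002.
13. D. Lucanu. Matching-logic-based understanding of polynomial functors and their initial/final models revisited. arXiv:2611.24169, 2026.
14. J. Rutten, D. Turi. On the foundations of final semantics: non-standard sets, metric spaces, partial orders. *LNCS* 666, 1993.
15. D. Traytel, A. Popescu, J. C. Blanchette. Foundational, compositional (co)datatypes for higher-order logic. *LICS*, 2012.
16. V. Trnková. Some properties of set functors. *Comment. Math. Univ. Carolinae* 10, 1969.
17. J. Väänänen. Second-order logic and foundations of mathematics. *Bull. Symbolic Logic* 7, 2001.

## A A Standard Model

We prove Theorem 4.11. Let $\mathbb P=(I,A,B,E)$ present $F$, and let $\zeta:Z\to FZ$ be a final coalgebra. By Lemma 3.2, it suffices to build a relational structure.

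As in [13], we surround $Z$ with ranked fresh elements and must show that none of them enters the greatest fixpoint. For a quotient, the decomposition witnessing membership in that fixpoint may differ from the one that determines the rank. We compare the two by a retraction, in the manner of Trnková's argument on intersections [16].

**The carrier.** Choose an infinite regular cardinal $\tau$ greater than every $|B[a]|$. Let $\kappa=2^\lambda$, where $\lambda\ge\tau,|I|,|A|,|Z|$ is as large as desired. Let $N_\xi$, for $\xi<\tau$, be $I$-sets with $\kappa$ elements of each index, disjoint from each other and from $Z$. Put
$$M_\xi=Z\cup\bigcup_{\eta<\xi}N_\eta,\qquad M=\bigcup_{\xi<\tau}M_\xi.$$
Since $\kappa^\tau=\kappa$, we have $|FM|\le|PM|\le\kappa=|M|$.

By regularity, each $t\in FM$ lies in $FM_\xi$ for some least $\xi<\tau$, its *rank*. Choose an index-preserving injection $e:FM\to M$ as follows. On the elements of rank $0$, which form $FZ$, let $e$ be $\zeta^{-1}$. For $\xi>0$, let $e$ map the elements of rank $\xi$ injectively into $N_\xi$.

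**The interpretation.** Let $\sim$ be equality of indices, and choose any element as $\mathit{nil}$. For pairing, take any injection $M\times M\to M\setminus\{\mathit{nil}\}$ that preserves the index of the first argument.

Identify $A$, each $B[a]$, and $PM$ with subsets of $M$ by arbitrary index-preserving injections; their images may overlap. This interprets $A$, $B$, $\mathit{Lay}$, $\mathrm{sh}$, the children and $\approx$. Put $\mathit{cons}\,p=e[p]$. For $z\in Z$, let $\mathit{out}\,z\in PZ$ be a representative of $\zeta(z)$.

The axioms of $\Gamma^\mu$ hold by construction. For (Subst), use both conditions of Definition 2.2 on the set of children of $p$ and $p'$. The same conditions, applied to injections, give $\mathbb P_M\cong\mathbb P$. Moreover, $\Phi(X)=e[FX]$ for all $X\subseteq M$.

**Lemma A.1.** *In this structure, $U=Z$.*

*Proof.* Since $\Phi(Z)=Z$, we have $Z\subseteq U$. Since $U=e[FU]$, the map $e^{-1}$ makes $U$ a coalgebra with $(Z,\zeta)$ as a subcoalgebra. Let $h:U\to Z$ be the unique morphism. By finality, it is the identity on $Z$. Let $r:M\to M$ be $h$ on $U$ and the identity elsewhere.

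Suppose $U\neq Z$. Let $\xi$ be least such that $U$ meets $N_\xi$, and take $x\in U\cap N_\xi$. Then $x=e(t)$ for some $t\in FU$. By the definition of $e$, the rank of $t$ is $\xi$, and $\xi>0$.

By minimality, $U\cap M_\xi=Z$, so $r$ fixes $M_\xi$ pointwise. As $t\in FM_\xi$, this gives $Fr(t)=t$. As $t\in FU$ and $r[U]\subseteq Z$, we also have $Fr(t)\in FZ$. So $t$ has rank $0$, a contradiction. ∎

*Proof of Theorem 4.11.* (Destructor) follows from Lemma A.1.

For (Bisimilarity), let $R\subseteq Z\times Z$ be the relation denoted by $\mathit{Bis}$. Related elements have the same index, so $R$ is an $I$-set. For each $(x,y)\in R$, choose $p,q\in PZ$ with $x=\mathit{cons}\,p$, $y=\mathit{cons}\,q$ and $p\mathrel{\overline R}q$. Send $(x,y)$ to the class of the layer
$$\big(\mathrm{sh}\,p,\ b\mapsto(p(b),q(b))\big)\in PR.$$
This makes $R$ a coalgebra. Since $[p]=\zeta(x)$ and $[q]=\zeta(y)$, both projections are morphisms into $Z$. By finality they are equal, so $R$ is contained in equality.

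For (Realisation), let $T$ satisfy $\mathit{Forest}(T)$, and let $D$ be its domain. Then $s(\pi)=(T\pi,\ b\mapsto\langle b,\pi\rangle)$ defines a map $s:D\to PD$. Finality gives $h:D\to Z$ with $h(\pi)=\mathit{cons}(h_*s(\pi))$. The graph of $h$ is a post-fixpoint of the operator defining $\mathit{Beh}_T$, so $\mathit{Beh}_T(\pi,h(\pi))$ holds for every $\pi\in D$.

Thus all the axioms of $\Gamma$ hold, $\mathbb P_M\cong\mathbb P$, and $|M|=\kappa$ can be made arbitrarily large. ∎
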